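# HOW DISTRIBUTION-FREE CAN A TEST OF INTERVAL QUANTILE INDEPENDENCE BE?

Claude

*Autonomous unpublished manuscript*

Zhu, Zhang and Xu (2018) proposed a rank index for testing whether the quantiles of $Y_1$ at levels in $I_1$ depend on $Y_2$ over a range $I_2$ of its quantiles, and stated that its estimator has a distribution-free null limit. We determine how nearly distribution-free any test of this hypothesis can be. The observations are i.i.d. with continuous marginals, and $I_2$ is an interval. If $I_1$ is an interval, a centred form of the index characterizes the hypothesis. Its estimator is asymptotically normal under every alternative and has a pivotal limit uniformly over the null. A trimmed statistic attains the minimax separation rate $1/n$, and its null rejection probabilities differ from the nominal level by at most $\exp(-cn^{1/3})$, or by $\exp\{-cn^{1/3}(\log n)^{-2/3}\}$ when an interval reaches 0 or 1. Unless the hypothesis is full independence, these exponents are optimal up to constants among all rate-optimal tests. If $I_1$ is finite, the null limit is not pivotal in general, and no rate-optimal test has null rejection probabilities that converge uniformly to the nominal level.

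*MSC 2020 subject classifications:* Primary 62G10, 62H20; secondary 62G20.

*Keywords and phrases:* copula, minimax testing, quantile independence, rank test, similar test.

## 1. Introduction

Let $Y_1$ and $Y_2$ be real random variables with continuous distribution functions, and let $Q_{Y_k}(\tau)$ be the $\tau$-th quantile of $Y_k$. Fix two sets of levels $I_1,I_2\subseteq(0,1)$. Zhu, Zhang and Xu [16] call the pair interval quantile independent if conditioning on a quantile of $Y_2$ with level in $I_2$ does not move the quantiles of $Y_1$ with levels in $I_1$. In a form that needs no densities, the hypothesis is

$$H_0:\ \operatorname{pr}\{Y_1\le Q_{Y_1}(u)\mid Y_2=Q_{Y_2}(v)\}=u\quad\text{for all }u\in I_1\text{ and almost all }v\in I_2.\tag{1.1}$$

Throughout, $I_2$ is an interval and $I_1$ is an interval or a finite set. Taking $I_1=I_2=(0,1)$ gives independence, and taking $I_1=\{\tau\}$, $I_2=(0,1)$ gives quantile independence.

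Theorem 1 of [16] concerns a rank estimator $\hat q$ of an index $q$. Under conditions on the densities, it states that $\hat q$ is asymptotically normal when $H_0$ is false, and that $n\hat q$ has a limit free of the parent distribution when $H_0$ is true. Critical values are therefore simulated from independent uniform samples. For full independence this calibration is exact. In all other cases $H_0$ leaves part of the copula unrestricted, and two examples show that the theorem needs repair.

1. **An interior range of $Y_2$.** If $I_2$ stays away from 0 and 1, the index picks up dependence from outside $I_2$. It can be positive under $H_0$, and the test then rejects a true hypothesis with probability tending to one (Proposition 1).
2. **A single quantile level.** If $I_1=\{\tau\}$, estimating $Q_{Y_1}(\tau)$ adds a term to the null limit. The limiting rejection probability under $H_0$ can be arbitrarily close to one, even for smooth copulas (Proposition 2).

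The statistic $\hat q$ is a weighted version of that of Blum, Kiefer and Rosenblatt [3]. Related statistics are studied in [6, 7, 15], and local procedures based on the same integrand in [5]. The tests in this literature are calibrated under full independence. Under dependence, the limit theory of the empirical copula in [12] requires continuous partial derivatives. Its unweighted $L^p$ form in [4] requires their continuity almost everywhere, and its weighted form in [2] requires bounds on second derivatives. Zhang, Yao and Shao [14] noticed that a single level is delicate, and assumed a local form of quantile independence to calibrate their high dimensional test.

We prove three results, each assuming only an i.i.d. sample with continuous marginals. First, when $I_1$ is an interval, both conclusions of Theorem 1 of [16] hold for a centred index and for every copula, and the null convergence is uniform. Second, again for intervals, a trimmed statistic is distribution-free at every sample size up to an exponentially small error in total variation. Third, for every $(I_1,I_2)$ other than full independence, we find the smallest calibration error compatible with a given power, up to constants in the exponent. This last result covers all tests, whether based on ranks or not. It shows that trimming is optimal for intervals, and that for finite $I_1$ no test is both rate-optimal and uniformly asymptotically distribution-free. We know of no earlier bounds of this kind for (1.1).

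Our lower bounds use analytic continuation of the power function, a method developed for exactly similar tests by Linnik [10]; see [1] for a recent restriction on similar tests in another setting. We make it quantitative through the two-constants theorem [11]. That a real curve can be large for analytic functions of two complex variables is known from [8].

Section 2 introduces the centred index and gives its asymptotic and finite-sample properties. Section 3 contains the optimality theorem, and Section 4 concludes. All proofs are in the Appendices.

## 2. Interval Quantile Independence

### 2.1. Some notations

Let $\mathcal P$ be the set of bivariate laws with continuous marginals $F_1,F_2$, and let $\mathcal P_0$ be the subset satisfying (1.1). The subscript $\perp$ refers to independent uniform variables. Put $U=F_1(Y_1)$ and $V=F_2(Y_2)$, let $C$ be their joint distribution function, and write

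$$\Delta(u,v)=C(u,v)-uv,\qquad \bar u=u(1-u),\qquad w(u,v)=1/(\bar u\bar v),\qquad m(u,v)=\min(u,v,1-u,1-v).$$

For every copula, $\Delta$ is 1-Lipschitz in each argument and $|\Delta|\le m\le2\min(\bar u,\bar v)$.

Intervals are written $I_k=(a_k,b_k)$ and are called *interior* if $0<a_k<b_k<1$. Let $\mu_k$ be the uniform probability measure on $I_k$, and let $\mu=\mu_1\otimes\mu_2$. The norm and inner product of $L^2(w\,d\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Define

$$L(x)=\begin{cases}1,&\text{if the closure of }I_1\times I_2\text{ lies in }(0,1)^2,\\ \log(1/x),&\text{otherwise.}\end{cases}$$

We fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The letters $c,K$ denote positive constants that may change from line to line and depend only on $I_1,I_2,\alpha,\beta$.

### 2.2. The rationale

The index of [16] is $q=\|\Delta\|^2$. Since

$$\Delta(u,v)=\int_0^v\{\operatorname{pr}(U\le u\mid V=t)-u\}\,dt,\tag{2.1}$$

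the hypothesis says that $\Delta(u,\cdot)$ is constant on $I_2$ for each $u\in I_1$. The constant need not be zero, because $H_0$ does not control the integrand outside $I_2$. We remove it by centring, as Watson [13] did for goodness of fit. If $I_2$ is interior, put

$$(\Gamma f)(u,v)=f(u,v)-\frac{\int_{I_2}f(u,t)\,\bar t^{-1}dt}{\int_{I_2}\bar t^{-1}dt},$$

and otherwise put $\Gamma f=f$. In both cases $\Gamma$ is an orthogonal projection. The centred index is

$$q^\circ=\|\Gamma\Delta\|^2.$$

**Proposition 1.**

(i) $q^\circ=0$ if and only if $H_0$ holds.

(ii) If $I_2$ is not interior, then $q^\circ=q$.

(iii) If $I_2$ is interior, some copula with a smooth positive density satisfies $H_0$ and has $q>0$.

### 2.3. Asymptotic properties

Let $(R_i,S_i)$, $i=1,\dots,n$, be the coordinatewise ranks of an i.i.d. sample. Define

$$\Delta_n(j/n,k/n)=n^{-1}\#\{i:R_i\le j,\ S_i\le k\}-jk/n^2,\qquad 0\le j,k\le n,$$

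and interpolate bilinearly. Then $\Delta_n(u,v)+uv$ is a copula. We set $\hat q=\|\Delta_n\|^2$ and $\hat q^\circ=\|\Gamma\Delta_n\|^2$.

The estimator in [16] uses steps in place of interpolation, with a convention for the last row and column of cells, where the weight is not integrable. If those cells are dropped, its step function is within $2\min(m,1/n)$ of $\Delta_n$. This is $o(n^{-1/2})$ in norm by dominated convergence, so the results of this subsection hold for that version too.

Write $e_u=I(U\le u)-u$ and $e'_v=I(V\le v)-v$. At points where $C$ is differentiable, let

$$\psi(u,v)=e_ue'_v-\Delta(u,v)-\partial_1\Delta(u,v)\,e_u-\partial_2\Delta(u,v)\,e'_v.$$

Let $B$ be the centred Gaussian process with covariance $\{\min(u,u')-uu'\}\{\min(v,v')-vv'\}$.

**Theorem 1.** *Let $I_1$ and $I_2$ be intervals, and let $P\in\mathcal P$ be arbitrary.*

1. *If $H_0$ is false, then $q^\circ>0$ and $n^{1/2}(\hat q^\circ-q^\circ)\overset{d}{\to}N(0,\sigma^2)$, where $\sigma^2=4\operatorname{var}\langle\Gamma\Delta,\psi\rangle\in[0,\infty)$.*

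2. *If $H_0$ is true, then $q^\circ=0$ and $n\hat q^\circ\overset{d}{\to}\|\Gamma B\|^2\overset{d}{=}\sum_j\lambda_j\chi_j^2(1)$, where the $\lambda_j$ are the eigenvalues of the covariance operator of $\Gamma B$. Moreover,*
$$\sup_{P\in\mathcal P_0}\ \sup_x\big|\operatorname{pr}_P(n\hat q^\circ\le x)-\operatorname{pr}(\|\Gamma B\|^2\le x)\big|\to0.$$

3. *For the uncentred index, $n^{1/2}(\hat q-q)\overset{d}{\to}N(0,4\operatorname{var}\langle\Delta,\psi\rangle)$. If $q=0$, then $n\hat q\overset{d}{\to}\|B\|^2$.*

The theorem allows singular copulas, and it allows intervals that reach 0 or 1, where $w$ is not integrable. The situation is different for finitely many levels.

**Proposition 2.** *Let $I_1$ be finite, and let $C$ be differentiable on $(0,1)^2$ with a bounded density. Then part 1 of Theorem 1 holds, and under $H_0$,*

$$n\hat q^\circ\overset{d}{\to}\|\Gamma(B-\xi\,\partial_1\Delta)\|^2,$$

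*where $\xi=\xi(u)$ is a Brownian bridge independent of $B$. If $I_1=\{\tau\}$ and $I_2=(0,1)$, then for every fixed $x$ the supremum of $\liminf_n\operatorname{pr}(n\hat q>x)$ over null copulas with smooth positive densities is one.*

### 2.4. Finite-sample properties

Let $I_1$ and $I_2$ be intervals, and let $0<\delta\le\min_k|I_k|/4$. Obtain $I_k^\delta$ from $I_k$ by moving inward, by $\delta$, each end point that lies in $(0,1)$. Let $\|\cdot\|_\delta$ be the norm with integration restricted to $I_1^\delta\times I_2^\delta$, and let $\Gamma_\delta$ be the centring defined with $I_2^\delta$. Put

$$T_\delta=n\|\Gamma_\delta\Delta_n\|_\delta^2.$$

Let $\phi_\delta$ be the test that rejects for large $T_\delta$ and has size exactly $\alpha$ under independence, with randomization at the critical value.

**Theorem 2.** *For every $n$ and every such $\delta$, the following hold.*

(i) *For all $P\in\mathcal P_0$ and all Borel sets $D$,*
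$$|\operatorname{pr}_P(T_\delta\in D)-\operatorname{pr}_\perp(T_\delta\in D)|\le8\exp(-2n\delta^2).$$
*In particular, $|E_P\phi_\delta-\alpha|\le8\exp(-2n\delta^2)$.*

(ii) *For all $P\in\mathcal P_0$, $E_P|n\hat q^\circ-T_\delta|\le K\delta^{1/2}$.*

(iii) *$E_P\phi_\delta\ge1-\beta$ for all $P\in\mathcal P$ with $q^\circ\ge K\{n^{-1}+\delta^3L(\delta)\}$.*

Thus simulation from uniform samples is valid up to an explicit error. For $n=1000$ and $\delta=0.1$, this error is below $2\times10^{-8}$. By (ii), if $\delta\to0$, then $T_\delta$ and $n\hat q^\circ$ are asymptotically equivalent under every sequence contiguous to the null. By (iii), $\delta$ can be of order $\{nL(1/n)\}^{-1/3}$ without losing the separation rate $1/n$.

## 3. Optimal Calibration

A test is any measurable function $\phi$ of the sample with values in $[0,1]$. The smallest calibration error compatible with power $1-\beta$ at separation $\rho$ is

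$$\varepsilon_n(\rho)=\inf\Big\{\sup_{P\in\mathcal P_0}|E_P\phi-\alpha|\ :\ E_P\phi\ge1-\beta\text{ for all }P\in\mathcal P\text{ with }q^\circ\ge\rho\Big\}.$$

If $I_1$ is an interval, put $d=3$ and $\rho_n=1/n$. If $I_1$ is finite, put $d=2$ and $\rho_n=L(1/n)/n$.

**Theorem 3.** *Suppose that $I_1$ and $I_2$ are not both $(0,1)$. There are constants $c,K,\rho_0>0$, depending only on $I_1,I_2,\alpha,\beta$, such that the following hold for all $n\ge3$.*

(i) *If $K\rho_n\le\rho\le\rho_0$, then*
$$\exp\Big[-Kn\{\rho/L(\rho)\}^{2/d}\Big]\ \le\ \varepsilon_n(\rho)\ \le\ \exp\Big[-cn\{\rho/L(\rho)\}^{2/d}\Big].$$
*When $I_1$ is an interval, the upper bound is attained by $\phi_\delta$ with $\delta$ a constant multiple of $\{\rho/L(\rho)\}^{1/3}$.*

(ii) *If $\rho\le c\rho_n$, no test of level $\alpha$ on $\mathcal P_0$ has power at least $1-\beta$ against all $P$ with $q^\circ\ge\rho$.*

Hence $\rho_n$ is the minimax separation rate. At $\rho=M\rho_n$, with $M\ge K$ fixed and $n\to\infty$, the theorem gives the following orders.

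| $I_1$ | $I_1\times I_2$ reaches the boundary of the square | $\rho_n$ | order of $-\log\varepsilon_n(M\rho_n)$ |
|---|---|---|---|
| interval | no | $1/n$ | $n^{1/3}$ |
| interval | yes | $1/n$ | $n^{1/3}(\log n)^{-2/3}$ |
| finite | no | $1/n$ | $1$ |
| finite | yes | $(\log n)/n$ | $1$ |

In the last two rows the calibration error of every rate-optimal test stays away from zero. The failure in Proposition 2 therefore cannot be cured, uniformly over the null and at the optimal rate, by changing the statistic or by resampling. The error can tend to zero if and only if $\rho/\rho_n\to\infty$, within the range covered by (i).

## 4. Concluding Remarks

Full independence admits exactly distribution-free tests. An interval of levels admits rate-optimal tests that are distribution-free up to a stretched exponential error, which Theorem 3 shows to be unavoidable. A finite set of levels forces a choice between the optimal rate and uniform calibration. In that case a conservative rate-optimal test is still available: the proof of Theorem 3 shows that rejecting when $\hat q^\circ\ge\rho/4$ suffices.

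Theorem 3 does not identify the constants in the exponent. Its lower bound is a uniform statement over $\mathcal P_0$, so it does not exclude pointwise calibration over a class of smooth copulas.

## APPENDIX A: PROOF OF PROPOSITION 1

By (2.1), $H_0$ holds if and only if $\Delta(u,\cdot)$ is constant on $I_2$ for every $u\in I_1$. If $I_2$ is not interior, the constant must be zero, because $\Delta(u,0)=\Delta(u,1)=0$. Continuity of $\Delta$ now gives (i), and (ii) holds by definition.

For (iii), take $\Delta(u,v)=\bar u\,g(v)$, where $g$ is smooth, $g(0)=g(1)=0$, $|g'|<1$, and $g$ is a nonzero constant on $I_2$. The copula density is $1+(1-2u)g'(v)>0$. □

## APPENDIX B: TWO LEMMAS

Put $X_n=n^{1/2}(\Delta_n-\Delta)$. Let $G_n$ be the empirical distribution function of the pairs $(U_i,V_i)$, and let $U_{(j)},V_{(k)}$ be the order statistics. If $j=\lfloor nu\rfloor\ge1$ and $k=\lfloor nv\rfloor\ge1$, then

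$$|\Delta_n(u,v)+uv-G_n(U_{(j)},V_{(k)})|\le2/n.\tag{B.1}$$

We use Kiefer's inequality [9]: in dimension one or two, an empirical distribution function based on $n$ observations deviates from its mean by more than $t$ in supremum norm with probability at most $K\exp(-nt^2)$, whatever the parent law. Define

$$M_1(u,v)=\sup_{x\ne u}\frac{|\Delta(x,v)-\Delta(u,v)|}{|x-u|},\qquad M_2(u,v)=\sup_{y\ne v}\frac{|\Delta(u,y)-\Delta(u,v)|}{|y-v|},$$

and $J=m+\bar uM_1^2+\bar vM_2^2$.

**Lemma 1.** *For every copula and every $n$:*

(a) $\operatorname{pr}(\sup|\Delta_n-\Delta|>t)\le K\exp(-cnt^2)$ *for all $t>0$;*

(b) $EX_n(u,v)^2\le KJ(u,v)$, *and* $E\psi(u,v)^2\le KJ(u,v)$ *wherever $\psi$ is defined;*

(c) *for Borel $D\subseteq(0,1)$, the Lebesgue integrals of $Jw$ over $D\times(0,1)$ and over $(0,1)\times D$ are at most $K|D|^{1/2}$.*

*Proof.* (a) Let $D_n=\sup|G_n-C|$. Since $|U_{(j)}-j/n|$ and $|V_{(k)}-k/n|$ are at most $D_n$, we have $|\Delta_n-\Delta|\le3D_n$ on the grid. Hence $\sup|\Delta_n-\Delta|\le3D_n+4/n$, and Kiefer's inequality applies.

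(b) The bound for $\psi$ follows from $Ee_u^2e_v'^2\le\min(\bar u,\bar v)\le m$ and $|\partial_k\Delta|\le M_k$.

The bound for $X_n$ is invariant under reflections and under exchange of the coordinates, so assume $m(u,v)=u$. If $u\le1/n$, then $X_n^2\le4nu^2\le4u$. Otherwise $u,v\in[1/n,1-1/n]$, and the moments of the beta distribution give

$$E(U_{(j)}-u)^2\le K\bar u/n,\qquad E(V_{(k)}-v)^2\le K\bar v/n.$$

Let $\Lambda=\sup_y|G_n(U_{(j)},y)-C(u,y)|$. By (B.1) and the identity $C(u,y)-C(u,v)=\Delta(u,y)-\Delta(u,v)+u(y-v)$,

$$|\Delta_n(u,v)-\Delta(u,v)|\le2/n+\Lambda+\{M_2(u,v)+u\}|V_{(k)}-v|.$$

Given $U_{(j)}=x$, the $V$-values of the $j-1$ observations with $U_i<x$ are i.i.d. with distribution function $C(x,\cdot)/x$. If $\hat H$ is their empirical distribution function, then

$$\Lambda\le\frac3n+\frac{j-1}{n}\sup_y\Big|\hat H(y)-\frac{C(x,y)}{x}\Big|+2|x-u|.$$

Kiefer's inequality gives $E\Lambda^2\le Ku/n$. Therefore $EX_n^2\le K(u+\bar vM_2^2)$.

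(c) We have $\partial_1\Delta(u,v)=E(e'_v\mid U=u)$ for almost every $u$, so $\int(\partial_1\Delta)^2du\le\bar v$. The $L^2$ Hardy–Littlewood maximal inequality gives $\int_0^1M_1^2\,du\le K\bar v$. Likewise $\int_0^1M_2^2\,dv\le K\bar u$.

Consider $D\times(0,1)$; the other set is symmetric. The term $mw\le2(\bar u\bar v)^{-1/2}$ contributes at most $K|D|^{1/2}$. The term $M_2^2/\bar u$ contributes at most $K|D|$. Since $M_1\le1$, the term $M_1^2/\bar v$ contributes at most

$$\int_0^1\frac{\min(|D|,K\bar v)}{\bar v}\,dv\le K|D|^{1/2}\int_0^1\bar v^{-1/2}dv.\qquad□$$

**Lemma 2.** *Suppose that $C$ is differentiable $\mu$-almost everywhere and $\int Jw\,d\mu<\infty$. Then $X_n$ converges in distribution in $L^2(w\,d\mu)$ to a centred Gaussian element with the covariance of $\psi$. Both conditions hold for every copula when $I_1$ and $I_2$ are intervals.*

*Proof.* Let $Z_n=n^{-1/2}\sum_i\psi_i$, where $\psi_i$ is $\psi$ evaluated at the $i$-th observation. Fix a point $(u,v)$ of differentiability. The process $\mathbb G_n=n^{1/2}(G_n-C)$ is asymptotically equicontinuous, so

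$$n^{1/2}(U_{(j)}-u)=-\mathbb G_n(u,1)+o_p(1),\qquad n^{1/2}(V_{(k)}-v)=-\mathbb G_n(1,v)+o_p(1).$$

By (B.1) and differentiability,

$$X_n(u,v)=\mathbb G_n(u,v)-\partial_1C(u,v)\,\mathbb G_n(u,1)-\partial_2C(u,v)\,\mathbb G_n(1,v)+o_p(1)=Z_n(u,v)+o_p(1).$$

Both $X_n(u,v)$ and $Z_n(u,v)$ have bounded fourth moments, by Lemma 1(a) and the boundedness of $\psi$. Hence $E\{X_n(u,v)-Z_n(u,v)\}^2\to0$. By Lemma 1(b) and dominated convergence, $E\|X_n-Z_n\|^2\to0$. As $E\|\psi\|^2<\infty$, the central limit theorem in Hilbert space applies to $Z_n$.

For intervals, $\mu$ has a bounded Lebesgue density. The two conditions then follow from Rademacher's theorem and Lemma 1(c). □

## APPENDIX C: PROOF OF THEOREM 2

**(i)** Write $I_k^\delta=(a_k',b_k')$, and set

$$j_-=\lfloor na_1'\rfloor,\quad j_+=\lceil nb_1'\rceil,\quad k_-=\lfloor na_2'\rfloor,\quad k_+=\lceil nb_2'\rceil.$$

The statistic $T_\delta$ is a function of the counts

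$$N(j,k)=\#\{i:R_i\le j,\ k_-<S_i\le k\},\qquad j_-\le j\le j_+,\quad k_-\le k\le k_+.$$

Indeed, these counts determine $\Delta_n(u,v)-\Delta_n(u,k_-/n)$. The subtracted term is removed by $\Gamma_\delta$ if $I_2$ is interior. It is zero if $a_2=0$, and it is determined by $\Delta_n(u,1)=0$ if $b_2=1$.

Consider the events

$$\mathcal E_1=\big\{\#\{i:U_i\le a_1\}\le j_-,\ \#\{i:U_i<b_1\}\ge j_+\big\},\qquad \mathcal E_2=\big\{\#\{i:V_i\le a_2\}\le k_-,\ \#\{i:V_i<b_2\}\ge k_+\big\}.$$

By Hoeffding's inequality, $\mathcal E_1\cap\mathcal E_2$ fails with probability at most $4\exp(-2n\delta^2)$.

Let $U_i^*=\min\{\max(U_i,a_1),b_1\}$. Its law $\nu$ does not depend on $P$. Under $H_0$, the conditional law of $U^*$ given $V=v$ is $\nu$ for almost every $v\in I_2$. By subtraction, its conditional law given $V\notin I_2$ is also $\nu$, whenever that event has positive probability.

Let $\mathcal N=\{i:V_i\in I_2\}$. On $\mathcal E_2$, the observations with $k_-<S_i\le k_+$ belong to $\mathcal N$. On this event, list them first, in increasing order of $S_i$, and then list the other members of $\mathcal N$ in order of index. Off $\mathcal E_2$, list all members of $\mathcal N$ in order of index. In either case, finish with the nonmembers in order of index. Let $W_1,\dots,W_n$ be the values of $U^*$ in this order.

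The order depends only on the $V_i$. Given all the $V_i$ and the values of $U^*$ for the nonmembers, the first $|\mathcal N|$ entries are i.i.d. with law $\nu$. Given $\mathcal N$ alone, the remaining entries are i.i.d. with law $\nu$. Thus $W=(W_1,\dots,W_n)$ has law $\nu^{\otimes n}$ under every $P\in\mathcal P_0$.

On $\mathcal E_1$, for $j_-\le j\le j_+$, we have $R_i\le j$ if and only if $\#\{l:U_l^*\le U_i^*\}\le j$. Hence, on $\mathcal E_1\cap\mathcal E_2$,

$$N(j,k)=\#\big\{r\le k-k_-:\ \#\{l:W_l\le W_r\}\le j\big\}.$$

So $T_\delta$ agrees on this event with a fixed function of $W$. Its law under each $P\in\mathcal P_0$, including independence, is within $4\exp(-2n\delta^2)$ of one fixed law in total variation. This proves (i).

**(ii)** Under $H_0$, $n\hat q^\circ=\|\Gamma X_n\|^2$ and $T_\delta=\|\Gamma_\delta X_n\|_\delta^2$. Let $\mathcal S=(I_1\times I_2)\setminus(I_1^\delta\times I_2^\delta)$. Lemma 1 gives

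$$E\int_{\mathcal S}X_n^2w\,d\mu\le K\delta^{1/2},\qquad E\|X_n\|^2\le K,\tag{C.1}$$

for every $P\in\mathcal P$. If $I_2$ is not interior, the first bound proves (ii).

Suppose that $I_2$ is interior. Then $n\hat q^\circ=\min_g\|X_n-g\|^2$ and $T_\delta=\min_g\|X_n-g\|_\delta^2$, where $g$ ranges over functions of $u$ alone. Thus $T_\delta\le n\hat q^\circ$. Take the minimizer $g$ for $T_\delta$, and extend it by zero outside $I_1^\delta$. It is a weighted mean of $X_n(u,\cdot)$, so Cauchy–Schwarz gives $\int_{\mathcal S}g^2w\,d\mu\le K\delta\|X_n\|^2$. Consequently,

$$n\hat q^\circ-T_\delta\le2\int_{\mathcal S}X_n^2w\,d\mu+K\delta\|X_n\|^2,$$

and (C.1) applies.

**(iii)** Put $q_\delta=\|\Gamma_\delta\Delta\|_\delta^2$. We first show that, for every copula,

$$q^\circ\le K\{q_\delta+\delta^3L(\delta)\}.\tag{C.2}$$

Let $s_k$ be the identity on $I_k^\delta$, and let it shift each removed strip inward by $\delta$. The map $s=(s_1,s_2)$ sends $I_1\times I_2$ into $I_1^\delta\times I_2^\delta$, up to a null set, and is a translation on each of at most nine rectangles. The strips and their images stay away from 0 and 1, so $\overline{s_k(x)}$ and $\bar x$ are comparable.

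Write $\Gamma_\delta\Delta=\Delta-g(u)$, with $g=0$ if $I_2$ is not interior. Then

$$q^\circ\le\|\Delta-g\circ s_1\|^2\le2\|(\Gamma_\delta\Delta)\circ s\|^2+2\|\Delta-\Delta\circ s\|^2.$$

The first term is at most $Kq_\delta$. The function $\Delta-\Delta\circ s$ vanishes off $\mathcal S$ and is bounded by $K\min(\delta,\bar u,\bar v)$. On $\mathcal S$, one coordinate lies in a set of length at most $2\delta$ on which its weight is bounded. For the other coordinate,

$$\int_{I_k}\frac{\min(\delta,\bar t)^2}{\bar t}\,dt\le K\delta^2L(\delta).\tag{C.3}$$

This proves (C.2).

By (C.1) and Markov's inequality, the critical value of $\phi_\delta$ is at most $K/\alpha$. Also $T_\delta^{1/2}\ge(nq_\delta)^{1/2}-\|X_n\|$, and $\|X_n\|^2\le K/\beta$ with probability at least $1-\beta$. The power is therefore at least $1-\beta$ once $nq_\delta$ exceeds a constant. Combining this with (C.2) gives (iii). □

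## APPENDIX D: PROOFS OF THEOREM 1 AND PROPOSITION 2

*Proof of Theorem 1.* Part 1 follows from Proposition 1, Lemma 2 and the identity

$$n^{1/2}(\hat q^\circ-q^\circ)=2\langle\Gamma\Delta,X_n\rangle+n^{-1/2}\|\Gamma X_n\|^2.\tag{D.1}$$

The same identity without $\Gamma$ gives the first claim of part 3. If $q=0$, then $\Delta$ vanishes on the open rectangle $I_1\times I_2$, and $\psi=e_ue_v'$ there. The product $e_ue_{u'}$ is an affine combination of $e_u$ and $e_{u'}$, and likewise for $e'_ve'_{v'}$. Since all the cross-covariances vanish, $\psi$ has the covariance of $B$. This completes part 3.

Under independence, Lemma 2 gives $n\hat q^\circ\overset{d}{\to}\|\Gamma B\|^2$. Let $P_n\in\mathcal P_0$ be any sequence, and take $\delta=n^{-1/3}$. If $f$ is 1-Lipschitz and $|f|\le1$, Theorem 2(i) and (ii) give, for large $n$,

$$|E_{P_n}f(n\hat q^\circ)-E_\perp f(n\hat q^\circ)|\le Kn^{-1/6}+16\exp(-2n^{1/3}).$$

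So the limit is the same along $P_n$. The series representation is the Karhunen–Loève expansion of $\Gamma B$. As $\Gamma B\neq0$, the limit has a continuous distribution function, and Pólya's theorem gives the uniformity in part 2. □

*Proof of Proposition 2.* A bounded copula density makes $M_1/\bar v$ bounded. Then $Jw$ is bounded on $I_1\times I_2$, so Lemma 2 and (D.1) apply.

Under $H_0$, we have $\partial_2\Delta=0$ on $I_1\times I_2$ and $\Gamma\Delta=0$. Hence

$$\Gamma\psi=e_u\,\Gamma e'-e_u\,\Gamma\partial_1\Delta.$$

Let $V^*$ equal $V$ on $\{V\in I_2\}$ and a fixed symbol otherwise. The function $\Gamma e'$ depends on $V$ only through $V^*$, because $\Gamma$ removes constants whenever $I_2$ has two outer sides. Under $H_0$, the vector $(e_u)_{u\in I_1}$ is independent of $V^*$. The two terms of $\Gamma\psi$ are therefore uncorrelated, with the covariances of $\Gamma B$ and $\Gamma(\xi\partial_1\Delta)$. This gives the stated limit.

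For the last claim, let $F$ be a distribution function on $[0,1]$ with a smooth positive density, and put $h(v)=F(v)-v$. Choose a smooth $g$ with

$$g(0)=g(\tau)=g(1)=0,\qquad g'(\tau)=1,\qquad -1/(2\max F')\le g'\le1.$$

Then $\Delta(u,v)=g(u)h(v)$ defines a null copula with positive density $1+g'(u)\{F'(v)-1\}$. The limit is $\|B-\xi(\tau)h\|^2$. As $F$ concentrates at 0, $\|h\|\to\infty$ by Fatou's lemma, and this limit tends to infinity in probability. □

## APPENDIX E: PROOF OF THEOREM 3

Put $\delta_\rho=\{\rho/L(\rho)\}^{1/d}$. For each fixed $\kappa>0$ and all sufficiently small $\rho$,

$$\kappa^d\rho/4\le(\kappa\delta_\rho)^dL(\kappa\delta_\rho)\le\kappa^d\rho.\tag{E.1}$$

Also, if $K_0\ge1$ and $K_0\rho_n\le\rho<1$, then $n\delta_\rho^2\ge K_0$. For $d=3$ this uses $\rho L(\rho)^2\le1$, and for $d=2$ it uses $L(\rho)\le L(1/n)$. By taking $K_0$ large, we may therefore absorb constant factors into the exponentials.

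### E.1. Upper bounds

Take $\delta=\kappa\delta_\rho$ with $\kappa$ a small constant. If $I_1$ is an interval, then (E.1) and Theorem 2(iii) show that $\phi_\delta$ has the required power. Theorem 2(i) bounds its calibration error.

If $I_1$ is finite, use $\phi=\alpha+(1-\alpha)I(\hat q^\circ\ge\rho/4)$. On the event $\sup|\Delta_n-\Delta|\le\delta$, (C.3) and (E.1) give

$$\|\Delta_n-\Delta\|^2\le K\delta^2L(\delta)<\rho/4.$$

On this event, $\phi=\alpha$ under $H_0$, and $\phi=1$ if $q^\circ\ge\rho$. By Lemma 1(a), the event fails with probability at most $K\exp(-cn\delta^2)$. This gives both the power and the calibration bound.

### E.2. Propagation of smallness

Let $\mathcal K=\{\sum_{i\ge1}\omega_i8^{-i}:\omega_i\in\{0,1\}\}\subset[0,1/7]$. The next lemma is a case of the two-constants theorem [11]. We include a proof.

**Lemma 3.** *There is an absolute constant $\theta\in(0,1)$ such that, for every polynomial $f$, every $|z_0|\le4$ and every $M\ge\max_{|z|\le14}|f(z)|$,*

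$$|f(z_0)|\le\big(\max_{\mathcal K}|f|\big)^\theta M^{1-\theta}.$$

*Proof.* Assume $f(z_0)\ne0$, and put $g(\zeta)=f(z_0+10\zeta)/M$. Then $|g|\le1$ on the unit disc. Give $\mathcal K$ the law of fair independent digits, and let $\sigma$ be its image in the $\zeta$-plane. This measure is supported in $|\zeta|\le1/2$ and gives mass at most $Kt^{1/3}$ to each disc of radius $t$. Hence $\sup_a\int\log(1/|\zeta-a|)\,d\sigma\le K$.

Factor $g=g_0\prod\pi_a$, where $\pi_a$ is the Blaschke factor of a zero $a$ in the open unit disc. Then $g_0$ has no zeros there, and $|g_0|\le1$. On $|\zeta|\le1/2$, Harnack's inequality gives $-\log|g_0(\zeta)|\le-3\log|g_0(0)|$. For $|a|\ge3/4$ it also gives $-\log|\pi_a(\zeta)|\le-5\log|\pi_a(0)|$. For $|a|<3/4$, we have $-\int\log|\pi_a|\,d\sigma\le K$ and $-\log|\pi_a(0)|\ge\log(4/3)$.

Summing over the factors yields $-\int\log|g|\,d\sigma\le-K\log|g(0)|$ with an absolute $K>1$. The lemma follows with $\theta=1/K$. □

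### E.3. A family of laws

The problem is unchanged if $Y_k$ is replaced by $-Y_k$ and $I_k$ by $1-I_k$. We choose a level $\tau$, an interval $I'$ and an ordering $(Y,Y')$ of the two variables as follows.

- If $I_1$ is finite, take any $\tau\in I_1$, $I'=I_2$ and $(Y,Y')=(Y_1,Y_2)$.
- If $I_1$ is an interval, let $\tau\in(0,1)$ be an end point of one interval $I$, and let $I'$ be the other interval. When $L\not\equiv1$, choose $I$ so that $I'$ is not interior. This is possible because the intervals are not both $(0,1)$. Let $Y$ be the variable belonging to $I$. After a reflection, $\tau$ is the left end point of $I$.

When $L\not\equiv1$, we also reflect so that $I'$ starts at 0. In the rest of the proof, $\Delta$ is written with the level of $Y$ as its first argument.

Fix $r>0$ so that $[\tau-r,\tau+r]\subset(0,1)$. If $I_1$ is finite, require also that this interval contains no other level of $I_1$. Let $\delta$ be sufficiently small. Let $A$ be the left half of $I'$ if $L\equiv1$, and let $A=(0,\delta^{1/2})$ otherwise. Denote by $\ell$ and $\ell_A$ the uniform laws on $(0,1)$ and on $A$, and put $h(v)=\ell_A\{(0,v]\}-v$. Then

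$$|A|\ge\delta^{1/2},\qquad\int_{I'}h(v)^2\,\bar v^{-1}dv\ge cL(\delta).\tag{E.2}$$

If $I'$ is interior, $h$ is a fixed nonconstant function on $I'$, so the second bound survives centring.

Let $p_1,p_2$ be continuous nondecreasing functions on $[0,1]$ that vanish at 0 and satisfy $p_1(1)\le\delta$ and $p_2(1)\le2\delta$. For $|x|\le2\delta$ and $0\le y\le\delta$, define a law $P_{x,y}$ by the following table.

| Event | $\operatorname{pr}(\text{event},\ Y'\in\cdot)$ |
|---|---|
| $-2<Y\le-1$ | $(\tau-r)\ell$ |
| $-1<Y\le0$ | $(r-x)\ell-y\ell_A$ |
| $0<Y\le t$, for $t\in[0,1]$ | $p_1(t)\ell+p_2(t)\ell_A$ |
| $1<Y\le2$ | $\{r+x-p_1(1)\}\ell+\{y-p_2(1)\}\ell_A$ |
| $2<Y\le3$ | $(1-\tau-r)\ell$ |

Within each of the four outer blocks, $Y$ is uniform and independent of $Y'$. For small $\delta$, the measures in the second and fourth rows have densities at least $r/2$, by (E.2). Thus $P_{x,y}\in\mathcal P$, and $Y'$ is uniform. The function $\Delta(u,\cdot)$ vanishes for $u\notin(\tau-r,\tau+r)$. For $t\in[0,1]$,

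$$\operatorname{pr}(Y\le t,\ Y'\in\cdot)=\{\tau-x+p_1(t)\}\ell+\{p_2(t)-y\}\ell_A.$$

It follows that

$$\Delta(u,v)=\{p_2(t)-y\}h(v)\quad\text{at }u=\tau-x-y+p_1(t)+p_2(t).\tag{E.3}$$

Fix a base point $(x_0,y_0)$, and write $E_0$ for expectation under it. Only the second and fourth rows depend on $(x,y)$, so

$$dP_{x,y}/dP_{x_0,y_0}=1+\zeta,\qquad\zeta=(x-x_0)h_1+(y-y_0)h_2,$$

where $E_0h_1=E_0h_2=0$, $E_0h_1^2\le4/r$ and $E_0h_2^2\le4/(r|A|)$. For any test $\phi$, the function

$$\Phi(x,y)=E_{x,y}\phi-\alpha=E_0\Big\{(\phi-\alpha)\prod_{i=1}^n(1+\zeta_i)\Big\}$$

is a polynomial. For complex $x$ and $y$, Cauchy–Schwarz gives

$$|\Phi(x,y)|\le(1+E_0|\zeta|^2)^{n/2}\le\exp\big[Kn\{|x-x_0|^2+|y-y_0|^2/|A|\}\big].\tag{E.4}$$

Now let $\phi$ have power at least $1-\beta$ whenever $q^\circ\ge\rho$, and let $\varepsilon=\sup_{\mathcal P_0}|E_P\phi-\alpha|$. Take $\delta=\kappa\delta_\rho$ with $\kappa$ a large constant. By (E.1), every alternative with $q^\circ\ge c\delta^dL(\delta)$ then has $q^\circ\ge\rho$, and so has $\Phi\ge1-\alpha-\beta$.

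### E.4. Lower bound when $I_1$ is an interval

Take $p_1=0$, $p_2(t)=\delta t$ and $y=\delta$, with base point $(0,\delta)$. The fourth row is then a multiple of $\ell$. By (E.3), $\Delta(u,\cdot)=0$ for all $u\ge\tau-x$. Hence $P_{x,\delta}\in\mathcal P_0$ for $0\le x\le\delta$.

At $x=-\delta$, (E.3) gives

$$\Delta(u,v)=-(\tau+\delta-u)_+\,h(v),\qquad u\in I.$$

For every constant $a$, $\int_\tau^{\tau+\delta}(\tau+\delta-u-a)^2du\ge\delta^3/12$. Together with (E.2), this gives $q^\circ\ge c\delta^3L(\delta)$, whichever coordinate is centred.

The polynomial $f(z)=\Phi(\delta z,\delta)$ satisfies $|f|\le\varepsilon$ on $\mathcal K$ and $f(-1)\ge1-\alpha-\beta$. By (E.4), $|f|\le\exp(Kn\delta^2)$ on $|z|\le14$. Lemma 3 yields

$$1-\alpha-\beta\le\varepsilon^\theta\exp(Kn\delta^2),$$

which is the lower bound in (i).

### E.5. Lower bound when $I_1$ is finite

By (E.3), $P_{x,y}\in\mathcal P_0$ whenever $(x,y)=(p_1(t),p_2(t))$ for some $t$. The null thus contains a monotone curve of our choice. We make this curve pass through a linear image of $\mathcal K\times\mathcal K$.

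The set $\{(z_1+2z_2,\ z_1+3z_2):z_1,z_2\in\mathcal K\}$ is totally ordered in the coordinatewise order. To see this, note that the four possible digit pairs of $(z_1,z_2)$ are mapped to

$$(0,0),\quad(1,1),\quad(2,3),\quad(3,4),$$

which increase strictly in both coordinates. If two pairs first differ at digit $i$, the later digits change either coordinate by at most $(4/7)8^{-i}<8^{-i}$. Both coordinates therefore differ in the same direction.

This set is compact. Joining the ends of its gaps by segments gives a continuous nondecreasing curve from $(0,0)$ to $(3/7,4/7)$. We can thus choose $(p_1,p_2)$ on $[0,1/2]$ to pass through all the points

$$\gamma(z_1,z_2)=\big(\delta(z_1+2z_2),\ \delta|A|^{1/2}(z_1+3z_2)\big),\qquad z_1,z_2\in\mathcal K,$$

and to end at $(3\delta/7,\ 4\delta|A|^{1/2}/7)$. On $[1/2,1]$, keep $p_1$ constant and let $p_2$ increase linearly by $\delta$.

Take the base point $(0,0)$, and put $f=\Phi\circ\gamma$. Then $|f|\le\varepsilon$ on $\mathcal K\times\mathcal K$. By (E.4), $|f|\le M=\exp(Kn\delta^2)$ for $|z_1|,|z_2|\le14$.

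At $(z_1^*,z_2^*)=(22/7,-6/7)$, we have $x=p_1(1)+\delta$ and $y=p_2(1)-\delta$. Formula (E.3) with $t=1$ gives $\Delta(\tau,\cdot)=\delta h$. By (E.2), $q^\circ\ge c\delta^2L(\delta)$, so $f(z_1^*,z_2^*)\ge1-\alpha-\beta$.

Apply Lemma 3 to $f(\cdot,z_2)$ for each $z_2\in\mathcal K$, and then to $f(z_1^*,\cdot)$. This gives

$$1-\alpha-\beta\le\varepsilon^{\theta^2}M^{1-\theta^2}\le\varepsilon^{\theta^2}\exp(Kn\delta^2),$$

and completes the proof of (i).

### E.6. Proof of (ii)

If $P\in\mathcal P_0$ and $\chi^2$ is the chi-square divergence of $P'$ from $P$, Cauchy–Schwarz gives

$$E_{P'}\phi-E_P\phi\le\{\exp(n\chi^2)-1\}^{1/2}.$$

If $I_1$ is an interval, let $P$ be independence and let $P'$ have $\Delta=\kappa n^{-1/2}\bar u\bar v$. Then $n\chi^2=\kappa^2/9$ and $q^\circ\ge c\kappa^2/n$.

If $I_1$ is finite, use $P_{0,0}$ and the alternative of Section E.5, with $\delta=\kappa n^{-1/2}$. Then $n\chi^2\le K\kappa^2$ and $q^\circ\ge c\kappa^2\rho_n$.

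In both cases, a small constant $\kappa$ makes the displayed bound less than $1-\alpha-\beta$. □
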